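# Sharp Revenue Guarantees for Personalized Joint Pricing and Assortment Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller fits a logit model with $d$ customer features to past transactions and then chooses an assortment and prices for each new customer. We determine the minimax revenue gap of this problem, up to absolute constants, for every family of feasible assortments. Let $N$ be the information per product in the data, $B$ the largest price sensitivity, and $\alpha$ the fractional cover number of the family. Put $\sigma=\sqrt{(d+1)/N}$ and $\eta=1-1/\alpha$. Once $N$ exceeds order $d(d+\log J)$, where $J$ is the number of products, the minimax expected gap is of order
$$\sigma\min\{1,B(\eta+\sigma)\}+\eta\sigma\sqrt{\log(\alpha/\eta)}.$$
The rate is therefore $1/N$ exactly when all products can be offered together. A plug-in rule with no tuning parameters attains it. We also replace the main revenue bound of Chen, Owen, Pixton, and Simchi-Levi (2021), under their assumptions, by one that is optimal in each of their parameters.

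**Keywords:** assortment optimization • personalized pricing • multinomial logit • minimax rates

## 1. Introduction

An online seller usually learns something about a visitor before deciding what to show and what to charge. A common practice is to fit a multinomial logit (MNL) model to earlier sales and optimize as if the fitted model were true. A manager who does this needs to know how much revenue is lost to estimation error, and what drives the loss.

Chen et al. (2021) gave a finite-sample answer. They consider $n$ records in which each of $J$ products is offered at least a fraction $\nu$ of the time. The covariates have second-moment eigenvalues at least $\rho$ and sub-Gaussian norm $\psi$, and the parameter has $\ell_1$ norm at most $R$. With $D=d+1$, their Theorem 2 bounds the revenue gap of all customers, with high probability, by
$$\frac{C(R,\psi)}{\nu\rho}\,J^4D\sqrt{\frac{\log(2nJD)}{n}}.\tag{1}$$

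We improve this theorem in two ways. First, under the same assumptions, we obtain the bound
$$C\sqrt{\frac{JD\,[e^R(D+t)+\log J]}{\nu\rho n}}\tag{2}$$
with probability $1-e^{-t}$ and an absolute constant $C$. At a fixed confidence level, no procedure does better in the worst case. When all products can be offered together, (2) can be replaced by its square times $\max\{1,R\}$, so the gap decays as $1/n$.

Second, and this is our main result, we find the minimax gap for each individual assortment constraint, with no norm bound on the parameter. The constraint matters only through its fractional cover number $\alpha$. Mispricing causes a second-order loss. Choosing the wrong products causes a first-order loss, which scales with the share $\eta=1-1/\alpha$ of the catalog that must be left out. Steep price sensitivity amplifies both losses, because an error in the estimated optimal revenue shifts the margin of every product.

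## 2. Literature Review

Work on offline MNL decisions since Chen et al. (2021) has concentrated on data that cover only some decisions. Dong et al. (2023) use pessimism and require the optimal assortment to be observed. Han et al. (2025b) show, without features, that observing each of its items is enough. Han et al. (2025a) treat linear utilities.

The closest paper is Zhang et al. (2026), on joint assortment and pricing under a cardinality constraint. Up to logarithms and scale parameters, their offline bound is $(\sum_{j\in S^*}q_0^*q_j^*\|x_j\|_{H^{-1}}^2)^{1/2}$. Here $q_j^*$ and $x_j$ are the choice probabilities and covariates at the optimal decision, and $H$ is the information matrix. They also report a matching lower bound. Their guarantee needs less coverage than ours, and we do not improve it when some products are unobserved. It is, however, first order in the estimation error at every capacity. We show that when every product is covered, the optimal rate can be as small as the square of that error, and we determine it for arbitrary constraints.

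For a fixed assortment, it is well known that pricing losses are quadratic in the parameter error (Broder and Rusmevichientong 2012, Javanmard et al. 2019). Bekci et al. (2026) bound assortment and pricing losses separately in a transfer learning model, and Erginbas et al. (2025) study the joint problem online. We know of no earlier result that gives the transition between the two rates.

Several of our tools are borrowed. Fitting one binary regression per product goes back to Begg and Gray (1984); without features it is the rank breaking used by Han et al. (2025b). Our estimation bound is a random-design variant of Jun et al. (2021), without their logarithm of the number of design points. It uses the self-concordance argument of Bach (2010). The fixed-point description of optimal decisions is standard (Rusmevichientong et al. 2010, Wang 2012), and comparisons like (7) below appear in Agrawal et al. (2019) and Han et al. (2025b). Fractional covers are classical (Scheinerman and Ullman 1997). Chen et al. (2024) derive bandit lower bounds from a different fractional covering number, defined on a model class. Like them, we use the fact that one decision can be good for only a few hypotheses.

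Section 3 describes the model and the procedure. Section 4 proves the upper and lower bounds, and Section 5 discusses what remains open.

## 3. The Logit Model and the Estimation Procedure

A customer with features $z\in[-1,1]^d$ is offered a set $S\subseteq[J]$ at prices $\boldsymbol p\in[p_{\min},1]^J$, where $p_{\min}>0$. She buys $j\in S$ with probability
$$\frac{V_j(p_j)}{1+\sum_{l\in S}V_l(p_l)},\qquad V_j(p)=\exp\{\langle\gamma_j^*,z\rangle+\beta_j^*p\},\tag{3}$$
and otherwise takes the no-purchase option $0$. We call $V_j$ the attraction of product $j$ and $\log V_j$ its utility. We write $\theta_j^*=(\gamma_j^*,\beta_j^*)\in\mathbb R^D$, and $f(S,\boldsymbol p)$ for the expected revenue.

The seller must choose $S$ from a known family $\mathcal S$. We assume only that each product belongs to some member of $\mathcal S$. The *revenue gap* $G(z)\in[0,1]$ is the optimal expected revenue from customer $z$ minus that of the chosen decision.

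Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. For a vector $w$, we write $w(S)=\sum_{j\in S}w_j$.

### 3.1. Pairwise Maximum Likelihood Approach

The data are records $(z_i,S_i,\boldsymbol p_i,y_i)$, $i\le n$, where $y_i$ is the observed choice. Put $x_{ij}=(z_i,p_{ij})$. For each product $j$, retain the records with $j\in S_i$ and $y_i\in\{0,j\}$. Let $\widehat\theta_j$ be the unpenalized logistic regression of $\mathbf 1\{y_i=j\}$ on $x_{ij}$ over these records. If there is no unique maximizer, set $\widehat\theta_j=0$.

For each new customer, the *plug-in rule* takes a decision $(\widehat S,\widehat{\boldsymbol p})$ that is optimal under $\widehat\theta$. Like Chen et al. (2021), we assume this optimization can be carried out.

### 3.2. Applications of the Model

The fractional cover number $\alpha$ of $\mathcal S$ is defined by
$$\frac1\alpha=\max_{\mathbf S}\min_j\mathbb P(j\in\mathbf S)=\min_{w\ge0,\ w([J])=1}\ \max_{S\in\mathcal S}w(S),\tag{4}$$
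where $\mathbf S$ ranges over random members of $\mathcal S$. The second equality is the minimax theorem. Put
$$\eta=1-1/\alpha,\qquad L=\log(\alpha/\eta),$$
and read $\eta\sqrt L$ as $0$ when $\alpha=1$.

We have $\alpha=1$ exactly when $[J]\in\mathcal S$, which covers customized pricing and the unconstrained joint problem. A shelf with $K$ slots gives $\alpha=J/K$. If certain pairs of products cannot be shown together, $\alpha$ is the fractional chromatic number of the conflict graph. Always $\alpha\le J$. If $\alpha>1$, uniform weights in (4) give $\eta\ge1/J$, so $\log4\le L\le2\log J$.

### 3.3. Structure of Optimal Decisions

Fix a customer. For $\lambda\in[0,1)$, define the positive decreasing functions
$$h_j(\lambda)=\max_{p\in[p_{\min},1]}(p-\lambda)V_j(p),\qquad \Phi(\lambda)=\max_{S\in\mathcal S}\sum_{j\in S}h_j(\lambda).$$
The maximizing price is unique. It is the projection of $\lambda+m_j$ onto $[p_{\min},1]$, where $m_j=1/\max\{1,-\beta_j^*\}$. By the envelope theorem, $-h_j'(\lambda)$ is the attraction at that price.

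Every decision satisfies
$$\lambda-f(S,\boldsymbol p)=\frac{\lambda-\sum_{j\in S}(p_j-\lambda)V_j(p_j)}{1+\sum_{j\in S}V_j(p_j)}.\tag{5}$$
Hence the optimal revenue $\lambda^*\in(0,1)$ is the unique root of $\Phi(\lambda)=\lambda$. A decision is optimal exactly when its assortment attains $\Phi(\lambda^*)$ and each offered price attains $h_j(\lambda^*)$. Hats denote the same objects under $\widehat\theta$.

## 4. Theory

Let $q_{ij}$ be the probability of choice $j$ given $(z_i,S_i,\boldsymbol p_i)$. Define the information on product $j$ by
$$N_j=\lambda_{\min}\Big(\sum_{i=1}^n\mathbb E\Big[\frac{q_{ij}q_{i0}}{q_{ij}+q_{i0}}\,x_{ij}x_{ij}^T\Big]\Big).$$

**Assumption 1.** *The records are independent, and each $y_i$ follows (3) given $(z_i,S_i,\boldsymbol p_i)$.*

**Assumption 2.** *For every $j$, $N_j\ge N>0$ and $\beta_j^*\ge-B$, where $B\in[1,\infty]$.*

Assumption 1 is the sampling assumption of Chen et al. (2021), read as independence of whole records and without the sub-Gaussian condition. It allows deterministic designs. Section 4.4 shows that their remaining assumptions imply Assumption 2 with $N=\nu\rho n/(4Je^R)$ and $B=\max\{1,R\}$. The plug-in rule uses neither $N$ nor $B$.

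### 4.1. Estimation Error Bound

**Theorem 1 (Parameter Convergence Rate).** *Under Assumption 1, fix $j$, $x\in\mathbb R^D$, and $t\ge1$ with $N_j\ge CD(D+t)$. With probability at least $1-Ce^{-t}$,*
$$\|\widehat\theta_j-\theta_j^*\|_2\le C\sqrt{\frac{D+t}{N_j}},\qquad |\langle x,\widehat\theta_j-\theta_j^*\rangle|\le C\|x\|_2\sqrt{\frac t{N_j}}.$$

The proof needs a curvature bound and a gradient bound. Let $\mu$ be the logistic function, $\mu_i=\mu(x_{ij}^T\theta_j^*)$, and $\dot\mu_i=\mu_i(1-\mu_i)$. In this subsection, sums run over the records retained for product $j$. Put $H=\sum_i\dot\mu_ix_{ij}x_{ij}^T$.

**Lemma 1 (Curvature).** *Under the conditions of Theorem 1, $\lambda_{\min}(H)\ge N_j/2$ with probability at least $1-e^{-t}$.*

**Proof.** A record that offers $j$ is retained with probability $q_{ij}+q_{i0}$, and $\dot\mu_i=q_{ij}q_{i0}/(q_{ij}+q_{i0})^2$. Thus $\lambda_{\min}(\mathbb EH)=N_j$. For a sum $H$ of independent positive semidefinite $D\times D$ matrices of norm at most $r$, the matrix Chernoff inequality (Tropp 2012) states that
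$$\mathbb P\big(\lambda_{\min}(H)\le\lambda_{\min}(\mathbb EH)/2\big)\le De^{-\lambda_{\min}(\mathbb EH)/(8r)}.$$
Take $r=D/4$. ∎

Now condition on all $(z_i,S_i,\boldsymbol p_i)$ and on the retained set, and suppose the event of Lemma 1 holds. The retained labels are independent Bernoulli$(\mu_i)$ variables. Define
$$\tilde x_i=H^{-1/2}x_{ij},\qquad g=\sum_i(\mathbf 1\{y_i=j\}-\mu_i)\tilde x_i,\qquad |u|_4=\Big(\sum_i\dot\mu_i(\tilde x_i^Tu)^4\Big)^{1/4}.$$
Then $\sum_i\dot\mu_i\tilde x_i\tilde x_i^T=I$ and $\|\tilde x_i\|_2\le\xi:=\sqrt{2D/N_j}$. It follows that $|u|_4^2\le\xi\|u\|_2^2$. The condition on $N_j$ makes $\xi^2(D+t)$ as small an absolute constant as we need.

**Lemma 2 (Gradient Bound).** *With conditional probability at least $1-Ce^{-t}$, we have $\|g\|_2\le C\sqrt{D+t}$ and $|g|_4^4\le Ct$.*

**Proof.** For a fixed unit vector $u$, Bernstein's inequality gives
$$\mathbb P\big(|u^Tg|>\sqrt{2r}+\xi r\big)\le2e^{-r},\qquad r>0.\tag{6}$$
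A union bound over a $1/2$-net of the sphere, of size at most $5^D$, proves the first claim.

In $|g|_4^4$, the terms with $|\tilde x_i^Tg|\le4\sqrt t\|\tilde x_i\|_2$ then contribute at most $16t\xi^2\|g\|_2^2\le Ct$. By (6), each term violates this condition with probability at most $2e^{-2t}$, and $\mathbb E(\tilde x_i^Tg)^8\le C\|\tilde x_i\|_2^8$. By Cauchy–Schwarz, the violating terms have total expectation at most
$$Ce^{-t}\sum_i\dot\mu_i\|\tilde x_i\|_2^4\le Ce^{-t}\xi^2D\le Ce^{-t}.$$
By Markov's inequality, their sum exceeds $1$ with probability at most $Ce^{-t}$. ∎

**Proof of Theorem 1.** Work on the events of both lemmas. Let $\ell(u)$ be the negative log-likelihood at $\theta_j^*+H^{-1/2}u$, so that $\nabla\ell(0)=-g$. Since $|\mu''|\le\mu'$, moving the argument of $\mu'$ by $r$ changes it by a factor of at most $e^{|r|}$. Hence $\nabla^2\ell\succeq I/e$ on the ball of radius $1/\xi$. Because $2e\|g\|_2<1/\xi$, the convex function $\ell$ has a unique minimizer $\widehat u$, and $\|\widehat u\|_2\le2e\|g\|_2$. This gives the first bound.

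By Taylor expansion, the first-order condition reads $g=\widehat u+\sum_ir_i\tilde x_i$ with $|r_i|\le\dot\mu_i(\tilde x_i^T\widehat u)^2$. Testing against unit vectors and using Cauchy–Schwarz gives
$$\|\widehat u-g\|_2\le|\widehat u|_4^2\le2|g|_4^2+2\xi\|\widehat u-g\|_2^2.$$
Since $\xi\|\widehat u-g\|_2\le(2e+1)\xi\|g\|_2\le1/4$, we get $\|\widehat u-g\|_2\le4|g|_4^2\le C\sqrt t$. The second bound follows by applying (6) in the direction $H^{-1/2}x$. ∎

### 4.2. Revenue Bound

Define
$$\sigma=\sqrt{D/N},\qquad \Psi(s)=s\min\{1,B(\eta+s)\}.$$
Multiplying $s$ by a constant changes $\Psi(s)$ by at most a constant factor, and $\Psi(s)\ge\min\{s,s^2\}$.

**Theorem 2 (Revenue Convergence Rate).** *Under Assumptions 1 and 2, the plug-in rule satisfies the following for every family $\mathcal S$.*

*a. If $N\ge CD(D+\log J)$, then for every $z$,*
$$\mathbb E\,G(z)\le C\big\{\Psi(\sigma)+\eta\sigma\sqrt L\big\}.$$

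*b. For every $N$ and $t\ge1$, with probability at least $1-e^{-t}$,*
$$\sup_zG(z)\le C\,\Psi\big(\sigma\sqrt{D+\log J+t}\big).$$

Part a also bounds the average gap over any customer population. Both parts follow from a deterministic inequality. For a fixed customer, let
$$\epsilon_j=\max_{p\in[0,1]}|\log\widehat V_j(p)-\log V_j(p)|.$$

**Proposition 1.** *There are weights $\bar w_j\ge0$ that do not depend on $\widehat\theta$, with $\bar w([J])\le2\alpha$, for which the following holds. Put $T(\tau)=\sum_j\bar w_j(\epsilon_j-\tau)_+$. If $\max_j\epsilon_j\le1/12$, then for all $\tau\ge0$:*

*a. $G(z)\le2\tau+2T(\tau)$.*

*b. If $\alpha\le2$ and all $\beta_j^*\ge-B$, with $1\le B<\infty$, then*
$$G(z)\le C\Big\{\eta\tau+T(\tau)+B\eta\,T(0)+B\sum_j\bar w_j\epsilon_j^2\Big\}.$$

**Proof of Proposition 1.** Let $\kappa=e^{1/12}$, and let $\lambda_-$ solve $\Phi(\lambda_-)/\kappa=\lambda_-$. Both $\Phi$ and $\widehat\Phi$ are at least $\Phi/\kappa$, so $\lambda^*,\widehat\lambda\ge\lambda_-$. Set
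$$\bar w_j=\kappa h_j(\lambda_-),\qquad w_j=h_j(\lambda^*),\qquad \widehat w_j=\widehat h_j(\widehat\lambda).$$
Then $w_j,\widehat w_j\le\bar w_j$, and (4) gives $\bar w([J])\le\alpha\kappa\Phi(\lambda_-)\le2\alpha$. Let $S^*$ be an optimal assortment, and for every $j$ let $p_j^*$ attain $h_j(\lambda^*)$. Note that $w(S^*)=\lambda^*\le1$ and $\widehat w(\widehat S)=\widehat\lambda\le1$.

Apply (5) in the estimated model to $(S^*,\boldsymbol p^*)$ at $\lambda^*$, and in the true model to $(\widehat S,\widehat{\boldsymbol p})$ at $\widehat\lambda$. Using $1-e^{-\epsilon}\le\epsilon$, we obtain
$$\lambda^*-\widehat\lambda\le\sum_{j\in S^*}w_j\epsilon_j,\qquad \widehat\lambda-\lambda^*\le\widehat\lambda-f(\widehat S,\widehat{\boldsymbol p})\le\sum_{j\in\widehat S}\widehat w_j\epsilon_j.\tag{7}$$
Each sum is at most $\tau+T(\tau)$. This proves part a and shows that $\Delta:=|\widehat\lambda-\lambda^*|\le T(0)$.

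For part b, Cauchy–Schwarz gives $T(0)^2\le4\sum_j\bar w_j\epsilon_j^2$. If $BT(0)>1/12$, part a with $\tau=0$ gives $G(z)\le24BT(0)^2$, which suffices. We may therefore assume $B\Delta\le1/12$. By (5),
$$G(z)=\frac{w(S^*)-w(\widehat S)+\sum_{j\in\widehat S}\pi_j}{1+\sum_{j\in\widehat S}V_j(\widehat p_j)},\qquad \pi_j=w_j-(\widehat p_j-\lambda^*)V_j(\widehat p_j).\tag{8}$$

*Selection loss.* The derivative of $\log[h_j(\lambda)/(1-\lambda)]$ is $1/(1-\lambda)-1/(p-\lambda)$, where $p$ is the maximizing price. It vanishes if $p=1$. Otherwise $p-\lambda\ge m_j\ge1/B$, so it lies in $[-B,0]$. Therefore
$$\widehat w_j=\frac{1-\widehat\lambda}{1-\lambda^*}\,w_je^{\zeta_j},\qquad |\zeta_j|\le\epsilon_j+B\Delta\le\frac16.$$
Because $\widehat S$ maximizes $\widehat w$ over $\mathcal S$,
$$\sum_{j\in S^*\setminus\widehat S}w_je^{\zeta_j}\le\sum_{j\in\widehat S\setminus S^*}w_je^{\zeta_j}.\tag{9}$$
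By (4), $w(\widehat S\setminus S^*)\le w([J])-w(S^*)\le\alpha-1\le2\eta$. Then (9) gives $w(S^*\setminus\widehat S)\le2e^{1/3}\eta\le3\eta$. So the two assortments differ on weight at most $5\eta$. Using (9) again,
$$w(S^*)-w(\widehat S)\le2\sum_{j\in S^*\triangle\widehat S}w_j|\zeta_j|\le10\eta(\tau+B\Delta)+2T(\tau).\tag{10}$$

*Pricing loss.* Take $j\in\widehat S$ with $\widehat p_j\ne p_j^*$, since otherwise $\pi_j=0$. We have $|\widehat\beta_j-\beta_j^*|\le2\epsilon_j$, and hence $|\log(\widehat m_j/m_j)|\le2\epsilon_j$. Thus $\widehat\lambda+\widehat m_j$ is within $m_jr_j$ of $\lambda^*+m_j$, where
$$r_j=3\epsilon_j+\Delta/m_j\le1/3.$$
The projections $\widehat p_j$ and $p_j^*$ of these two points are distinct, so both lie between the two points. Every $p$ between $\widehat p_j$ and $p_j^*$ therefore satisfies $|p-\lambda^*-m_j|\le m_jr_j$, and $|\widehat p_j-p_j^*|\le m_jr_j$.

On this interval, $\varphi(p)=\log[(p-\lambda^*)V_j(p)]$ has derivative
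$$\varphi'(p)=\Big(\frac1{p-\lambda^*}-\frac1{m_j}\Big)+\Big(\frac1{m_j}+\beta_j^*\Big).$$
The first term has magnitude at most $2r_j/m_j$. The second is zero if $\beta_j^*\le-1$. If $\beta_j^*>-1$, then $m_j=p_j^*=1$, and $\widehat p_j\ne1$ forces $\widehat\beta_j<-1$. In that case the second term lies in $[0,2\epsilon_j]$. In both cases $\varphi(p_j^*)-\varphi(\widehat p_j)\le3r_j^2\le1/3$, so
$$\pi_j\le6r_j^2(\widehat p_j-\lambda^*)V_j(\widehat p_j)\le Cw_j\epsilon_j^2+CB\Delta^2V_j(\widehat p_j).\tag{11}$$
The last step uses $(\widehat p_j-\lambda^*)V_j(\widehat p_j)\le w_j$ for the first term and $\widehat p_j-\lambda^*\le2m_j$ for the second.

Substitute (10) and (11) into (8). The denominator absorbs the factors $V_j(\widehat p_j)$, and $\Delta\le T(0)$ gives part b. ∎

**Proof of Theorem 2.** The maximum defining $\epsilon_j$ is attained at $p=0$ or $p=1$, and the vectors $(z,0)$ and $(z,1)$ have norm at most $\sqrt D$.

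*Part b.* Let $s=\sigma\sqrt{D+\log J+t}$. If $s$ exceeds a small absolute constant, the claim follows from $G\le1$. Otherwise, Theorem 1 at level $t+\log(CJ)$ and a union bound give $\epsilon_j\le Cs\le1/12$ for all $j$ and $z$, with probability at least $1-e^{-t}$. Take $\tau=\max_j\epsilon_j$ in Proposition 1. Part a gives $G\le Cs$, which suffices if $\alpha>2$ or $B=\infty$. In the remaining case, part b also gives $G\le CBs(\eta+s)$.

*Part a.* Take $t_0=c/\sigma^2$ with $c$ small. The condition on $N$ gives $t_0\ge\max\{1,2\log J\}$. For $1\le t\le t_0$, Theorem 1 gives $\mathbb P(\epsilon_j>C_1\sigma\sqrt t)\le Ce^{-t}$ with $C_1$ absolute, and $C_1\sigma\sqrt{t_0}\le1/12$ by the choice of $c$.

Let $\mathcal E=\{\max_j\epsilon_j\le C_1\sigma\sqrt{t_0}\}$. Its complement contributes at most $CJe^{-t_0}\le C\sigma^2\le C\Psi(\sigma)$ to $\mathbb EG(z)$. Moreover, $\mathbb P(\epsilon_j\mathbf 1_{\mathcal E}>r)\le Ce^{-cr^2/\sigma^2}$ for all $r\ge0$. Hence
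$$\mathbb E[\epsilon_j^2\mathbf 1_{\mathcal E}]\le C\sigma^2,\qquad \mathbb E[T(\tau)\mathbf 1_{\mathcal E}]\le C\alpha\sigma e^{-c\tau^2/\sigma^2}.$$
Choose $\tau=C\sigma\sqrt L$, so that the last bound is at most $C\eta\sigma$. If $\alpha=1$, let $\tau\to\infty$ instead.

For $\alpha>2$, Proposition 1a gives $\mathbb E[G\mathbf 1_{\mathcal E}]\le C\sigma\sqrt L\le C\eta\sigma\sqrt L$. For $\alpha\le2$, Proposition 1b gives the bound $C\{\eta\sigma\sqrt L+B\sigma(\eta+\sigma)\}$, and Proposition 1a with $\tau=0$ gives the bound $C\sigma$. Take the smaller of the two. ∎

**Corollary 1 (Customized Pricing).** *If $[J]\in\mathcal S$, then under the conditions of Theorem 2a, $\mathbb EG(z)\le CBD/N$.*

**Corollary 2 (Limited Shelf Space).** *If $\mathcal S$ consists of the sets of size at most $K<J$, then under the conditions of Theorem 2a,*
$$\mathbb EG(z)\le CB\Big\{\frac{J-K}J\sqrt{\frac DN\log\frac{J^2}{K(J-K)}}+\frac DN\Big\}.$$
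*If $K\le J/2$, then $\mathbb EG(z)\le C\sqrt{D\log(J/K)/N}$, even when $B=\infty$.*

Proposition 1 holds for any estimator. Combined with Theorem 1 of Chen et al. (2021), it shows that their own procedure has gap $O(\log n/n)$ when $[J]\in\mathcal S$ and the other parameters are fixed.

### 4.3. Matching Lower Bound

A *rule* is any map, possibly randomized, from the data and a customer to a feasible decision.

**Theorem 3 (Optimality for Every Family).** *Let $J\ge2$, $d\ge3$, $B\ge4$, $p_{\min}\le1/2$, and $N\ge D(D+\log J)$. Fix any family $\mathcal S$ and any rule.*

*a. On some instance satisfying Assumptions 1 and 2, there is a fixed customer $z$ for which, with probability at least $1/7$,*
$$G(z)\ge c\{\Psi(\sigma)+\eta\sigma\sqrt L\}.$$

*b. On some such instance, with probability at least $1/7$,*
$$\sup_zG(z)\ge c\{\Psi(\sigma\sqrt D)+\eta\sigma\sqrt L\}.$$

*In both instances, every logged assortment is a subset of a feasible one.*

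Thus Theorem 2a is minimax optimal, up to absolute constants, jointly in $\mathcal S$, $B$, $d$, and $N$. At fixed confidence, Theorem 2b is optimal for every family when $\log J=O(D)$. These statements concern the class defined by Assumptions 1 and 2, which restricts neither $n$ nor the size of $\gamma^*$. Section 4.4 treats the norm-bounded class.

We need one testing lemma and two constructions.

**Lemma 3 (Testing).** *Let $P_0,\dots,P_M$ be laws of the data that satisfy Assumption 1 and share the law of each $(z_i,S_i,\boldsymbol p_i)$. Suppose each $P_k$ differs from $P_0$ by adding, in record $i$, a common amount $u_i\in[-1,1]$ to the utilities of one set of products. Let $q_i$ be the conditional probability under $P_0$ of a purchase from that set. Let $A_1,\dots,A_M$ be events of which at most $M_0\le M/2$ can occur together. If, for every $k$,*
$$\sum_i\mathbb E[q_i(1-q_i)u_i^2]\le\tfrac1{15}\log(M/M_0),\tag{12}$$
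*then $P_k(A_k)\le6/7$ for some $k$.*

**Proof.** The likelihood ratio of record $i$ depends on the choice only through whether it lies in the shifted set. The log-odds of that event move by $u_i$, so its probability moves by at most $e|u_i|q_i(1-q_i)$. The ratio therefore has second moment at most $1+e^2\mathbb E[q_i(1-q_i)u_i^2]$ under $P_0$. By independence and (12), the full likelihood ratio has second moment at most $(M/M_0)^{1/2}$. Some $k$ has $P_0(A_k)\le M_0/M$. Cauchy–Schwarz then gives $P_k(A_k)\le(M_0/M)^{1/4}<6/7$. ∎

A *baseline* is a list of attractions $V_j(p)=e^{a_j+\beta_jp}$ with $-B\le\beta_j\le0$. *Cells* are disjoint sets of products, each contained in a feasible assortment. *Shifting* a cell by $u$ multiplies its attractions by $e^u$.

In the next two proofs we allow $V_j\equiv0$. Replacing such attractions by a small positive constant changes all revenues by an arbitrarily small amount, uniformly over decisions and shifts in $[-1,1]$. The conclusions therefore also hold with finite $a_j$.

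**Lemma 4 (Many Alternatives).** *Let $\alpha>1$ and $0<\delta\le1$. There are a baseline, $M\ge\alpha/(8\eta)$ cells, and a shift $u\in\{\delta,-\delta\}$ with the following property. Among the $M$ models obtained by shifting one cell by $u$, any decision has gap below $c\eta\delta$ in at most eight.*

**Proof.** By (4), there are weights $v\ge0$ with $v([J])=\alpha$ and $\max_{S\in\mathcal S}v(S)=1$. Call a feasible set *tight* if $v(S)=1$. An optimal random set in (4) satisfies $1\ge\mathbb Ev(\mathbf S)\ge v([J])/\alpha=1$. So it is tight almost surely, and it contains each product of positive weight with probability exactly $1/\alpha$. By averaging, for every $U\subseteq[J]$ there are tight sets $S'$ and $S''$ with
$$v(U\cap S')\ge v(U)/\alpha,\qquad v(U\setminus S'')\ge\eta\,v(U).\tag{13}$$

Take the *inelastic baseline* $V_j\equiv v_j$. Let $W(S)\le e$ be the total attraction of a feasible $S$ after the shift. The best revenue from $S$ is $W(S)/(1+W(S))$. Any decision using $S$ thus has gap at least $(\max_{\mathcal S}W-W(S))/16$.

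We build cells $Q_1,Q_2,\dots$ in turn, writing $U$ for the union of those built so far.

Suppose $\alpha\ge2$. While $v(U)\le\alpha/2$, (13) gives a tight $S_k$ such that $Q_k=S_k\setminus U$ has weight at least $1/2$. Each cell has weight at most $1$, so $M\ge\alpha/2\ge\alpha/(4\eta)$. Shifting $Q_k$ by $\delta$ gives
$$W(S_k)-W(S)\ge\delta\,v(Q_k\setminus S).$$
This is below $\delta/4$ only if $v(Q_k\cap S)>1/4$, which holds for at most three cells.

Suppose $\alpha<2$, and fix a tight $S_0$. While $v(U)\le1/2$, (13) gives a tight $S_k$ such that $Q_k=(S_0\setminus U)\setminus S_k$ has weight at least $\eta/2$. Each cell has weight at most $\alpha-1\le2\eta$, so $M\ge1/(4\eta)\ge\alpha/(8\eta)$. Shifting $Q_k$ by $-\delta$ gives
$$W(S_k)-W(S)\ge1-v(S)+\tfrac\delta2\,v(Q_k\cap S).$$
This is below $\eta\delta/8$ only if $v([J]\setminus S)<9\eta/4$ and $v(Q_k\setminus S)>\eta/4$. At most eight cells meet both conditions. ∎

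**Lemma 5 (Two Alternatives).** *Let $J\ge2$, $B\ge4$, $p_{\min}\le1/2$, and $0<\delta\le1/8$. There are a baseline and one cell such that, whenever $\delta/4\le|u|\le\delta$, every decision has gap at least $c\Psi(\delta)$ under one of the shifts $u$ and $-u$.*

**Proof.** Take $v$ and a tight $S_0$ as in the previous proof. By (13), there is a tight $S_1$ such that $A=S_1\setminus S_0$ satisfies $\eta\le v(A)\le\alpha-1$. Let $(S,\boldsymbol p)$ be any decision.

If $\alpha>4/3$, use the inelastic baseline with cell $A$. A positive shift gives $W(S_1)-W(S)\ge c\delta\,v(A\setminus S)$. A negative shift gives $W(S_0)-W(S)\ge c\delta\,v(A\cap S)$. Since $v(A)>1/4$, one of the gaps is at least $c\delta\ge c\Psi(\delta)$.

Now let $\alpha\le4/3$. We use one of two configurations.

1. If $\eta>\delta$, keep $v$ and $A$, use the cell $S_0$, and set $b=\min\{B,1/\eta,1/(2\delta)\}$.
2. If $\eta\le\delta$, set $b=\min\{B,1/(2\delta)\}$. Some feasible set contains two products, say $1$ and $2$, since otherwise $\alpha=J\ge2$. Replace $v$ by $(1-1/b,1/b,0,\dots,0)$ and $A$ by $\{2\}$, and use the cell $\{1,2\}$.

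In both configurations, $4\le b\le1/(2\delta)$, $b\,v(A)\le4/3$, and $\max_{\mathcal S}v=1$. The cell has weight $1$, and the weight outside it is at most $1/3$. Take the baseline
$$V_j\equiv v_j\quad(j\notin A),\qquad V_j(p)=\tfrac b2v_je^{1-b(p-1/2)}\quad(j\in A).$$
For $|\lambda-1/2|\le1/(2b)$, the price $\lambda+1/b$ is admissible. On this range, before the shift, $h_j(\lambda)=(1-\lambda)v_j$ off $A$ and $h_j(\lambda)=(1-\lambda)v_jr(\lambda)$ on $A$, where
$$r(\lambda)=\frac{e^{-b(\lambda-1/2)}}{2(1-\lambda)},\qquad r(1/2)=1,\qquad(\log r)'\le-b/3.\tag{14}$$

*The optimal revenue moves with the shift.* Let $\Phi_u$ and $\lambda_u$ be the function $\Phi$ and the optimal revenue after a shift $u$. By the weights just listed, $\Phi_u(1/2)-1/2$ has the sign of $u$ and magnitude between $c\delta$ and $\delta$.

For $\lambda\ge1/2-2/b$, the maximizing price of $j\in A$ is at least $1/2-1/b$, so its attraction there is at most $Cbv_j$. Thus $\Phi_u$ is decreasing and $C$-Lipschitz on that range. Consequently, $\lambda_u-1/2$ has the sign of $u$, and
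$$c\delta\le|\lambda_u-1/2|\le\delta\le1/(2b).\tag{15}$$

*Reduction to the numerator of (5).* In the shifted model, let $X$ be that numerator at $\lambda_u$, and let $W$ be the total attraction of the decision. Then
$$\lambda_u-X+W/b\le\Phi_u(\lambda_u-1/b)\le\lambda_u+C/b.$$
So $W\le C+bX$, and the gap $X/(1+W)$ is at least $c\min\{X,1/b\}$. Since $1/b\ge\delta\ge\Psi(\delta)$, it remains to show $X\ge c\Psi(\delta)$ for one sign of $u$.

*Configuration 1.* Put $r=r(\lambda_u)$. Define $v'_j=e^uv_j$ on $S_0$, $v'_j=rv_j$ on $A$, and $v'_j=v_j$ on the remaining products. Those remaining products have weight at most $\alpha-1-\eta=\eta(\alpha-1)\le\eta/3$. We have $X\ge(1-\lambda_u)(\max_{\mathcal S}v'-v'(S))$.

If $u>0$, then (14) and (15) give $r\le1-cb\delta$, and
$$v'(S_0)-v'(S)\ge(e^u-r)\,v(A\cap S).$$
If $u<0$, they give $r\ge1+cb\delta$, and
$$v'(S_1)-v'(S)\ge(r-e^u)\big(v(A\setminus S)-\eta/3\big).$$
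One of $v(A\cap S)$ and $v(A\setminus S)$ is at least $\eta/2$. For the corresponding sign, $X\ge cb\eta\delta\ge c\delta\min\{B\eta,1/2\}\ge c\Psi(\delta)$.

*Configuration 2.* After the shift, product $2$ contributes at least $c/b$ to $\Phi_u(\lambda_u)$. If it is not offered, then $X\ge c/b\ge cb\delta^2$. Otherwise, with $s=b(p_2-\lambda_u)$,
$$X\ge\frac cb(1-se^{1-s})\ge\frac cb\min\{1,(s-1)^2\}.$$
By (15), the values of $s$ under the two signs differ by at least $cb\delta$. So for one sign, $X\ge cb\delta^2=c\delta\min\{B\delta,1/2\}\ge c\Psi(\delta)$. ∎

**Proof of Theorem 3.** We first embed a baseline and its cells in the personalized model. Let $d'=d-2$ and $\Gamma=1+\max_j(|a_j|+|\beta_j|)$, and set
$$\theta_j^0=(a_j,\Gamma,0,\dots,0,\beta_j).$$
For a cell $Q$ and $\omega\in\{\pm1\}^{d'}$, hypothesis $(Q,\omega)$ adds $\delta\omega/d'$ to the last $d'$ feature coefficients of each product in $Q$. The customer $(1,0,z')$ then has the baseline attractions, with $Q$ shifted by $\delta\langle\omega,z'\rangle/d'$.

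Complete the cells to a partition of $[J]$ by adding singletons. For each block and each $(z_1,p)\in\{\pm1\}\times\{1/2,1\}$, log $\lceil40N/q\rceil$ offers of that block at the common price $p$. The features are $(z_1,1,z')$, with $z'$ drawn independently and uniformly from $\{\pm1\}^{d'}$. Here $q$ is the no-purchase probability of such an offer under $\theta^0$.

Under every hypothesis with $\delta\le1$, the logged utilities are nonnegative. Hence $q_{ij}\ge q_{i0}\ge q/e$ for each offered $j$, and $q_{ij}q_{i0}/(q_{ij}+q_{i0})\ge q/(2e)$. Averaged over the four pairs $(z_1,p)$, the covariate second-moment matrix is the identity apart from the block
$$\begin{pmatrix}1&3/4\\3/4&5/8\end{pmatrix},$$
whose eigenvalues are at least $1/26$. So $N_j\ge160N/(52e)\ge N$, and Assumption 2 holds. With $P_0$ the law under $\theta^0$, the left side of (12) is at most
$$4(40N+1)\delta^2/d'\le C\delta^2/\sigma^2.$$

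We now apply Lemma 3 three times. Each time, $A_k$ is the event that, with gaps evaluated under hypothesis $k$, the rule stays below the threshold of Lemma 4 or 5 at all the customers specified.

(i) Use Lemma 5 with $\delta=c\sigma$, the two hypotheses $\omega=\pm\mathbf 1$, and the customer $z'=\mathbf 1$. The two events are disjoint. This gives a gap of $c\Psi(\sigma)$ with probability at least $1/7$.

(ii) By the Gilbert–Varshamov bound, $\{\pm1\}^{d'}$ contains $M\ge2$ vectors at pairwise Hamming distance at least $d'/4$, with $\log M\ge cd'$. Use Lemma 5 with these hypotheses and $\delta=c\sigma\sqrt D$. For distinct $\omega$ and $\omega'$, the customer $z'=(\omega-\omega')/2$ sees opposite shifts under the two hypotheses, of magnitude in $[\delta/4,\delta]$. Taking all such customers makes the events disjoint. This gives $\sup_zG(z)\ge c\Psi(\sigma\sqrt D)$.

(iii) Suppose $\alpha>1$ and $\alpha/\eta\ge128$. Use the cells of Lemma 4 with $\delta=c\sigma\sqrt L$, which is at most $1$ because $L\le2\log J$. Take the customer $z'=\mathbf 1$, and take $\omega=\pm\mathbf 1$ with the sign from that lemma. With $M_0=8$, we have $M\ge16$ and $\log(M/8)\ge cL$. This gives a gap of $c\eta\sigma\sqrt L$. In all other cases $\eta\sigma\sqrt L\le C\Psi(\sigma)$, so this term is already covered.

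Part a follows from the larger of (i) and (iii), and part b from the larger of (ii) and (iii). ∎

### 4.4. The Norm-Bounded Model

We return to the conditions of Chen et al. (2021). In addition to Assumption 1, suppose that $\|\theta^*\|_1\le R$ and that the logged assortments are arbitrary fixed sets. Suppose also that each product $j$ is offered in at least $\nu n$ records, over which the average of $\mathbb E\,x_{ij}x_{ij}^T$ has eigenvalues at least $\rho$. Put
$$s_t=\sqrt{\frac{JD\,[e^R(D+t)+\log J]}{\nu\rho n}}.$$

**Theorem 4 (Optimal Rate Under an $\ell_1$ Bound).** *Under these conditions, for every $\mathcal S$, $n$, and $t\ge1$, the plug-in rule satisfies*
$$\sup_zG(z)\le Cs_t\min\big\{1,\ \max\{1,R\}(\eta+s_t)\big\}$$
*with probability at least $1-e^{-t}$.*

*Conversely, let $J,d\ge2$, $R\ge1$, $\rho\le1/26$, $p_{\min}\le1/2$, and $\nu n\in[n]$, and let $\mathcal S$ be the family of singletons. For every rule, some instance satisfying these conditions has $\sup_zG(z)\ge c\min\{1,s_1\}$ with probability at least $1/7$.*

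**Proof.** Order the products so that $R_j=\|\theta_j^*\|_1$ is nonincreasing. Then $R_j\le R/j$. Since $r\mapsto e^r-1$ is superadditive on $[0,\infty)$, every offered $j$ satisfies
$$\frac1{q_{i0}}\le J+e^R,\qquad \frac1{q_{ij}}\le1+e^{R_j}(J-1+e^{R-R_j})\le Je^{R_j}+e^R.$$
Therefore
$$N_j\ge\frac{\nu\rho n}{2(Je^{R/j}+e^R)}\ge\frac{\nu\rho n}{4Je^R}.$$
Put $t_j=t+\log(Cj^2)$. Convexity gives $e^{R/j}\le1+e^R/j$, and $\log j\le j\le J$. Hence $D(D+t_j)/N_j\le Cs_t^2$. If $s_t$ exceeds a small constant, the claim follows from $G\le1$. Otherwise, Theorem 1 at the levels $t_j$ and a union bound give $\epsilon_j\le Cs_t\le1/12$ for all $j$ and $z$. We conclude as in the proof of Theorem 2b.

For the converse, let $\nu n$ records offer all products, and let the rest offer only product $J$. Put $d'=d-1$. Use features $(1,\sqrt\rho\,z')$ with $z'$ uniform on $\{\pm1\}^{d'}$, and an independent common price uniform on $\{1/2,1\}$. The eigenvalue condition holds, and the sub-Gaussian norm is an absolute constant. Below, $\delta\le1$, and all coefficients not mentioned are zero.

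First, give product $1$ the coefficient $1-R$ on the first feature. For each $\omega$ in a Gilbert–Varshamov set, the corresponding hypothesis also gives it the coefficients $\delta\omega/d'$ on the other features. The $\ell_1$ norm is at most $R$. Before the perturbation, product $1$ is bought with probability at most $e^{1-R}/J$, so the left side of (12) is at most $C\nu\rho n\delta^2/(JDe^R)$.

For the customer $(0,(\omega-\omega')/2)$, product $1$ has utility at least $\delta/4$ under $\omega$ and at most $-\delta/4$ under $\omega'$. All other products have utility $0$. Every decision therefore loses $c\delta$ under one of the two hypotheses. Lemma 3 applies with $\delta^2=c\min\{1,JD^2e^R/(\nu\rho n)\}$.

Second, for $J\ge3$, start from $\theta=0$. Let hypothesis $k\le J-1$ give product $k$ the coefficients $\delta\mathbf 1/d'$ on the last $d'$ features. The seller loses $c\delta$ on the customer $(0,\mathbf 1)$ unless product $k$ is offered. The left side of (12) is at most $C\nu\rho n\delta^2/(JD)$. Lemma 3 applies with $\delta^2=c\min\{1,JD\log J/(\nu\rho n)\}$.

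The larger of the two bounds proves the claim. For $J=2$, the first suffices. ∎

Taking $t=\log n$ allows a direct comparison with (1). The factor $J^4$ becomes $\sqrt J$, the factor $1/(\nu\rho)$ becomes its square root, and $C(R,\psi)$ becomes at most $Ce^{R/2}$.

## 5. Extensions and Future Work

When the data cover every product, the assortment constraint affects the minimax revenue gap only through its fractional cover number. For fixed price sensitivity, and up to a logarithm, the loss falls as $D/N$ until $N$ reaches $D/\eta^2$, and as $\eta\sqrt{D/N}$ afterward.

Three questions remain. Theorem 2a assumes $N\gtrsim D(D+\log J)$, and we have not determined the gap for a single customer below that level. For the gap uniform over customers, our bounds can differ by a factor logarithmic in $J$ when $\log J$ is much larger than $D$. Finally, Assumption 1 excludes logs produced by a policy that reacts to earlier purchases. Proposition 1 still applies to such data, but Theorem 1 would need a replacement.
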